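\documentclass[12pt,onecolumn]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\cl}{\operatorname{cliq}}

\title{Lower Bounds for Standard Quadratic Programming under SETH and QSETH: Coexisting Optima and the Cost of Support Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard quadratic programming (StQP) can be solved by examining candidate supports, and quantum search examines them quadratically faster. This is a real advantage only if no classical method avoids the search. We prove lower bounds for all classical algorithms under the Strong Exponential Time Hypothesis (SETH), and for all quantum algorithms under its quantum analogue (QSETH). The main theorem converts coexisting optima into running time. If one rational instance of order $q$ has exactly $N\ge2$ global minimizers, then for every $\varepsilon>0$, StQP in $n$ variables needs classical time $N^{(1-\varepsilon)n/q}$ and quantum time $N^{(1-\varepsilon)n/(2q)}$. In particular, under these hypotheses, neither StQP nor copositivity testing has an $O(1.4933^n)$ classical or an $O(1.222^n)$ quantum algorithm. The same construction gives optimal exponents in two settings. Long-only minimum-variance selection of at most $K=\theta n$ assets, for fixed rational $\theta\in(0,1/2]$, needs classical time $\binom nK^{1-\varepsilon}$, even for condition numbers arbitrarily close to one. For unrestricted StQP, the exponent of enumerating the cliques of the convexity graph cannot be improved. In both settings the square root is the optimal quantum running time.
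\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a symmetric rational $n\times n$ matrix $Q$, standard quadratic
programming is the problem
\begin{equation}\label{eq:stqp}
(\mathrm{StQP})\qquad \min_{x\in\Delta^n}x^TQx,
\end{equation}
where $\Delta^n=\{x\in\mathbb R^n_+:e^Tx=1\}$ and $e=(1,\dots,1)^T$. The optimal
value is nonnegative exactly when $Q$ is copositive, a property that is
co-NP-complete to decide \citep{MurtyKabadi1987}. Adding the constraint
$|\supp(x)|\le K$ gives the problem $\mathrm{StQP}_K$. For positive definite $Q$,
this is minimum-variance portfolio selection with at most $K$ assets and no
short sales \citep{Cesarone2013}.

\paragraph{StQP as a search problem.}
Some global minimizer is determined by its support through a linear system,
and that support is a clique of the convexity graph of $Q$
\citep{ScozzariTardella2008}. Enumeration therefore solves StQP in time
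$O^*(2^n)$, and $\mathrm{StQP}_K$ in time $O^*\bigl(\binom nK\bigr)$ for
$K\le n/2$. Here $O^*$ hides factors polynomial in the input length.
\citet{Cesarone2026} constructed reversible oracles for this search and obtained
the square roots of both bounds on a quantum computer.

They leave two issues open. Their comparison is with enumeration, so it does not
show that the quantum algorithm outperforms the best classical one. They also ask
whether the convexity graph can be used to shrink the search domain. To know how
much can be gained in either direction, one needs lower bounds for all
algorithms.

\paragraph{The gap: hardness with an explicit exponent.}
The usual hardness proofs start from discrete quadratic problems, and these are
too easy for the purpose. The reduction of \citet{MotzkinStraus1965} starts from
maximum clique, which is solvable in time $O(1.1996^n)$
\citep{XiaoNagamochi2017}. Binary quadratic programs with polynomially bounded
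integer coefficients, which include equal-weight portfolio selection, are
solvable in time $O(1.74^n)$ \citep{Williams2005}. Stronger bounds call for a
reduction that makes real use of the continuous variables.

A different literature measures the difficulty of StQP by the number of solutions
that can coexist \citep{Broom1993}. \citet{Bomze2018} found instances with about
$15120^{n/24}\approx1.4933^n$ strict local solutions. Such examples are a
priori no obstacle to an algorithm, since they are highly structured and their
optimal values are known. We show that, when the solutions are global, their
number is nevertheless a conditional lower bound on worst-case running time.

\paragraph{Contributions.}
Classical lower bounds below assume SETH and quantum lower bounds assume QSETH.
They hold for every $\varepsilon>0$, for integer matrices with polynomially
bounded entries, and even if an additive error of $1$ is allowed.
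\begin{enumerate}[leftmargin=*]
\item \emph{A reduction for arbitrary blocks}
(Sections~\ref{sec:integer}--\ref{sec:realization}). We turn any small quadratic
program with finitely many rational optima, say $N$, into a reduction from
satisfiability in which each copy of the program carries almost $\log_2N$ bits.
\item \emph{Unrestricted StQP} (Section~\ref{subsec:unrestricted}). Let $\gamma$
be the supremum of $N^{1/q}$ over rational instances of order $q$ with a finite
number $N$ of global minimizers. Then StQP needs classical time
$\gamma^{(1-\varepsilon)n}$ and quantum time $\gamma^{(1-\varepsilon)n/2}$.
Moreover $\gamma>1.4933$, so StQP takes longer on a quantum computer than maximum
clique takes on a classical one.
\item \emph{Portfolio selection} (Section~\ref{subsec:portfolio}). For
$K=\theta n$ with fixed rational $\theta\in(0,1/2]$, support enumeration and the
algorithm of \citet{Cesarone2026} both have optimal exponents. This holds already
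for positive definite $Q$ with condition number at most any fixed $\kappa>1$. In
this regime their speedup is a speedup over every classical algorithm.
\item \emph{The convexity graph} (Section~\ref{subsec:graph}). In terms of the
number of cliques of this graph, the optimal classical exponent is $1$ and the
optimal quantum exponent is $1/2$. For instances that are convex on every clique,
the optimal classical base is exactly $3^{1/3}$.
\end{enumerate}

\paragraph{Scope and positioning.}
The closest lower bounds known to us are those of \citet{Gupte2021} for
$K$-sparse regression. They exclude time $n^{(1-\varepsilon)K}$ for least squares
under a weighted clique conjecture, and for certain other norms under SETH. For
StQP itself, the recent preprint arXiv:2612.16731 proves NP-hardness with one
negative direction. We know of no earlier SETH bound for StQP or copositivity
with an explicit exponential base.

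Two devices in the proof come from elsewhere. Packing several products into one
integer by the Chinese remainder theorem, and enumerating the acceptable values
of that integer, is due to \citet{Williams2018} and \citet{Chen2020}; see also
\citet{Saha2026}. Recovering a symbol from several disjoint parity checks is the
standard property of product codes \citep{Elias1954}. We combine them so that a
block need not store Boolean variables in any readable form. The total mass of
each block carries the intermediate results of a computation, and no auxiliary
variables are used.

We do not determine the optimal base for unrestricted StQP. Under SETH it lies
between $\gamma$ and $2$, and we do not know whether $\gamma<2$. Our cardinality
bound concerns $K$ proportional to $n$ and says nothing about fixed $K$.

\vskip 7 pt
\noindent\textbf{Organization.} Section~\ref{sec:prelim} states the hypotheses
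and the known facts about supports. Section~\ref{sec:integer} encodes a formula
by a linear recursion, and Section~\ref{sec:realization} realizes the recursion
in a quadratic program. Section~\ref{sec:bounds} derives the lower bounds, and
Section~\ref{sec:conclusions} concludes. The appendices prove a growth estimate
(Appendix~\ref{app:growth}) and verify the instance of order $24$
(Appendix~\ref{app:example}).

\section{Hypotheses and support characterization}
\label{sec:prelim}

\subsection{Complexity hypotheses}

Algorithms may err with probability $1/3$. SETH \citep{ImpagliazzoPaturi2001}
states that for every $\varepsilon>0$ there is a $\nu$ such that $\nu$-SAT on $m$
variables has no classical algorithm with running time
$O(2^{(1-\varepsilon)m})$. QSETH \citep{Aaronson2020} is the same statement for
quantum algorithms and running time $O(2^{(1-\varepsilon)m/2})$.

A \emph{$(\nu,d)$-formula} is a CNF formula with at most $\nu$ literals per
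clause in which each variable occurs in at most $d$ clauses.

\begin{lemma}[{Sparsification; \citealp{IPZ2001,Calabro2006}}]\label{lem:sparse}
For all $\nu$ and $\varepsilon>0$ there is a $d$ such that every $\nu$-CNF formula
on $m$ variables can be rewritten, in time $O^*(2^{\varepsilon m})$, as a
disjunction of at most $2^{\varepsilon m}$ $(\nu,d)$-formulas on the same
variables.
\end{lemma}

Let $T$ be a function of the instance. We say that a class of instances of StQP
or $\mathrm{StQP}_K$ is \emph{$T$-hard} if for every $\varepsilon\in(0,1)$ there
is a constant $C$ with the following property. Consider the task of computing the
optimal value within additive error $1$, on the instances of the class whose
entries are integers of absolute value at most $n^C$. Then
\begin{itemize}[leftmargin=*]
\item under SETH, this task has no classical algorithm with running time
$O^*(T^{1-\varepsilon})$;
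\item under QSETH, it has no quantum algorithm with running time
$O^*(T^{(1-\varepsilon)/2})$.
\end{itemize}

\subsection{Admissible supports and the convexity graph}
\label{subsec:supports}

The \emph{convexity graph} $G$ of $Q$ joins $i\ne j$ when
$(e_i-e_j)^TQ(e_i-e_j)>0$. We write $\cl(G)$ for its number of cliques, including
the empty one. A set $I$ is an \emph{admissible support} if the objective is
strictly convex on the face of $\Delta^n$ indexed by $I$ and is minimized in the
relative interior of that face.

Admissible supports are cliques of $G$, and one of them carries a global
minimizer \citep{ScozzariTardella2008,Cesarone2013}. Admissibility can be tested
in polynomial time. The value of an admissible support is a rational number of
polynomial bit length, also computable in polynomial time
\citep[Sections 3--4]{Cesarone2026}. Throughout, $\|\cdot\|$ is the Euclidean
norm and $[r]=\{1,\dots,r\}$.

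\section{Integer encoding of satisfiability}
\label{sec:integer}

Fix a set $W$ of $N\ge2$ integers, called \emph{labels}, and an integer $B\ge1$
with $W\subseteq[-B,B]$. Later, the labels will be the values of a linear
functional at the optima of a block, so we have no control over $W$. In this
section and the next, implied constants may depend on all fixed data, including
$W,\nu,d$ and $\varepsilon$, but not on $m$. We assume that $m$ is large.

\subsection{Sparse multilinear polynomials}

Call a polynomial in $w_1,\dots,w_r$ \emph{sparse} if it is given as
\begin{equation}\label{eq:sparse}
P(w)=a_0+\sum_j a_j\prod_{g\in S_j}w_g ,
\end{equation}
where the coefficients are integers, the sets $S_j\subseteq[r]$ are nonempty,
$|a_j|=O(1)$ and $|S_j|=O(1)$ for $j\ne0$, and each $g$ lies in $O(1)$ of the
sets $S_j$. A sparse polynomial is multilinear. Expressing a Boolean function of
a label generally requires powers of that label, and the next result removes
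these powers at almost no cost.

\begin{proposition}[Multilinear encoding]\label{prop:encoding}
Fix $\nu,d$ and $\varepsilon\in(0,1)$. Given a $(\nu,d)$-formula $\varphi$ on $m$
variables, one can compute in time $O^*(2^{\varepsilon m})$:
\begin{itemize}[leftmargin=*]
\item an integer $r$ with $m\le r\log_2N\le(1+\varepsilon)m+O(1)$;
\item a family $\mathcal R$ of $O(r)$ subsets of $[r]$, each of size $O(1)$;
\item a list of $O(2^{\varepsilon m})$ integer vectors $c=(c_R)_{R\in\mathcal R}$
with entries $O(1)$, and a sparse polynomial $P_c$ for each of them.
\end{itemize}
The formula $\varphi$ is satisfiable if and only if, for some listed $c$, there
is a $w\in W^r$ with
\begin{equation}\label{eq:system}
P_c(w)=0,\qquad \sum_{g\in R}w_g=c_R\quad(R\in\mathcal R).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Labels.} Choose a constant $s$ such that $b=\lfloor s\log_2N\rfloor$
satisfies $s\log_2N\le(1+\varepsilon)b$, and fix a surjection
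$W^s\to\{0,1\}^b$. Divide the Boolean variables into $\lceil m/b\rceil$ groups of
size at most $b$, and represent each group by $s$ label variables.

A clause now depends on at most $\nu s$ label variables, and each label variable
is involved in at most $bd$ clauses. By Lagrange interpolation, the indicator
that a clause is violated is a rational polynomial of degree at most $N-1$ in
each of its label variables. Up to renaming, only finitely many such polynomials
can occur, so one positive constant clears all denominators. Let $P$ be the sum
of the scaled indicators. Then $P(w)=0$ exactly when $w$ represents a satisfying
assignment.

\emph{Checks.} Color the label variables greedily with $O(1)$ colors, so that
variables involved in a common clause have different colors. Let $\rho\ge2$ be a
constant. After adding $O(1)$ unused variables, divide each color class into
arrays indexed by $[\rho]^{N-1}$. Let $r$ be the total number of variables; it
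satisfies the stated bounds. Let $\mathcal R$ consist of all axis-parallel lines
of all arrays, and list all integer vectors $c$ with $|c_R|\le\rho B$. Their
number is
\[
(2\rho B+1)^{(N-1)r/\rho},
\]
which is $O(2^{\varepsilon m})$ if $\rho$ is large enough. The vector of line
sums of every $w\in W^r$ is on the list.

\emph{Removal of powers.} Let $R_1(g),\dots,R_{N-1}(g)$ be the lines through $g$.
Obtain $P_c$ from $P$ by making, in every monomial, the substitution
\[
w_g^{\,p}\ \longmapsto\ \prod_{i=1}^{p}\Bigl(c_{R_i(g)}-\sum_{f\in R_i(g)\setminus\{g\}}w_f\Bigr)
\qquad(1\le p\le N-1),
\]
and expanding. The sets $R_i(g)\setminus\{g\}$ are pairwise disjoint, and
distinct variables of a monomial lie in distinct arrays. Hence $P_c$ is
multilinear. Each monomial of $P$ produces $O(1)$ terms with bounded
coefficients, and each array meets $O(1)$ clauses, so $P_c$ is sparse. Finally,
$P_c(w)=P(w)$ whenever $c$ is the vector of line sums of $w$.
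\end{proof}

\subsection{Evaluation by a linear recursion}

A block will be able to multiply its label by only one number, namely its own
mass. We therefore have to evaluate a sparse polynomial with one multiplication
per label. Write $t\circ w=(t_1w_1,\dots,t_rw_r)$.

\begin{proposition}[One multiplication per label]\label{prop:recursion}
Given a sparse polynomial $P$ in $r$ variables, one can compute in polynomial
time affine functions $\tau_1,\dots,\tau_r$ on $\mathbb R^r$, a linear function
$\Omega$ on $\mathbb R^r$, positive integers $D,H=r^{O(1)}$ with $H\ge r$, and a
polynomial-time map $\dec:\mathbb Z\to\mathbb Z$, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The coefficients of $\tau_g-1$ are multiples of $1/D$ of absolute value at
most $r^{-6}$. The coefficients of $\Omega$ are integers whose absolute values
sum to at most $H$.
\item For every $w\in W^r$, the system $t_g=\tau_g(t\circ w)$, $g\in[r]$, has a
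unique solution $t(w)$. Its entries are multiples of $1/D$, and
$|t_g(w)-1|\le r^{-4}$.
\item For every $w\in W^r$, the number $\Omega(t(w)\circ w)$ is an integer, and
$\dec$ maps it to $P(w)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Levels and classes.} By greedy coloring, assign levels
$h(g)\in\{1,\dots,\chi\}$, with $\chi=O(1)$, so that the elements of each set
$S_j$ in \eqref{eq:sparse} have distinct levels. Order each $S_j$ by increasing
level. Similarly, divide the nonconstant terms into $O(1)$ classes, so that the
sets $S_j$ within a class are pairwise disjoint. Assign to the classes distinct
primes $p_i>2\sum_{j\ne0}|a_j|B^{|S_j|}$. By Bertrand's postulate we may take
$p_i=O(r)$. Put
\[
\Pi=\prod_ip_i,\qquad\Lambda=r^6\Pi,\qquad D=\Lambda^\chi,\qquad H=r\Pi D .
\]

\emph{Weights.} By the Chinese remainder theorem, choose integers $\alpha_g$,
$\omega_g$ and, for $h(f)<h(g)$, $\beta_{gf}$ in $[0,\Pi)$ with the following
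residues modulo each $p_i$:
\begin{itemize}[leftmargin=*]
\item $\alpha_g\equiv a_j$ if $g$ is the first element of a set $S_j$ of class $i$;
\item $\beta_{gf}\equiv1$ if $f$ immediately precedes $g$ in a set of class $i$;
\item $\omega_g\equiv1$ if $g$ is the last element of a set of class $i$.
\end{itemize}
All other residues are zero. Define
\[
\tau_g(u)=1+\alpha_g\Lambda^{-h(g)}+\sum_{h(f)<h(g)}\beta_{gf}\Lambda^{h(f)-h(g)}u_f,
\qquad
\Omega(u)=\sum_g\omega_g\Lambda^{h(g)}u_g .
\]
Property (a) is immediate. It implies, for large $r$, that
\begin{equation}\label{eq:near1}
\|u\|_1\le2Br\quad\Longrightarrow\quad|\tau_g(u)-1|\le r^{-6}(1+2Br)\le r^{-4}.
\end{equation}

\emph{Solution of the system.} The system in (b) is triangular with respect to
the levels, so it has a unique solution. The bound on $|t_g(w)-1|$ follows by
induction on the level, applying \eqref{eq:near1} to the coordinates of lower
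level. The numbers $T_g=\Lambda^{h(g)}t_g(w)$ satisfy
\[
T_g=\Lambda^{h(g)}+\alpha_g+\sum_{h(f)<h(g)}\beta_{gf}T_fw_f ,
\]
so they are integers. This proves (b), and shows that
$\Omega(t(w)\circ w)=\sum_g\omega_gT_gw_g$ is an integer.

\emph{Decoding.} Work modulo $p_i$, which divides $\Lambda$. If
$S_j=(g_1,g_2,\dots)$ belongs to class $i$, then $T_{g_1}\equiv a_j$ and
$T_{g_{l+1}}\equiv T_{g_l}w_{g_l}$, because no other set of that class meets
$S_j$. Therefore
\[
\Omega(t(w)\circ w)\equiv\sum_{j\text{ in class }i}a_j\prod_{g\in S_j}w_g\pmod{p_i}.
\]
The right-hand side has absolute value less than $p_i/2$. Let $\dec(o)$ be $a_0$
plus the sum, over $i$, of the residue of $o$ modulo $p_i$ in $(-p_i/2,p_i/2]$.
This gives (c).
\end{proof}

The output $\Omega(t(w)\circ w)$ takes only polynomially many values, so all of
them can be tried.

\section{Quadratic realization of the encoding}
\label{sec:realization}

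\subsection{Blocks}

A \emph{block of order $q$ with $N$ states} consists of a set $Z\subset\Delta^q$
of $N\ge2$ rational points, a rational quadratic form $\psi(x,\tau)$ on
$\mathbb R^q\times\mathbb R$, and an integer $k\le q$, subject to two conditions.
\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item For all $z\in Z$ and $\tau\in\mathbb R$, $\psi(\tau z,\tau)=0$ and
$|\supp(z)|\le k$.
\item There are constants $\lambda\ge0$ and $c_0,\eta_0>0$ such that, whenever
$x\in\mathbb R^q_+$ and $|\tau-1|\le\eta_0$,
\[
\psi(x,\tau)+\lambda\bigl(|\supp(x)|-k\bigr)\ \ge\
c_0\min\Bigl\{1,\ \min_{z\in Z}\|x-\tau z\|^2\Bigr\}.
\]
\end{enumerate}
For unrestricted StQP we will take $k=q$ and $\lambda=0$.

Fix a block. Choose $\ell\in\mathbb Z^q$ such that the numbers $\ell^Tz$,
$z\in Z$, are distinct integers; a suitable multiple of a generic rational vector
will do. Let $W$ be the set of these numbers and $B=\|\ell\|_1$.

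\subsection{Coupling the blocks}

Apply Proposition~\ref{prop:encoding} to a formula $\varphi$. For each listed
vector $c$, apply Proposition~\ref{prop:recursion} to $P_c$, and consider all
pairs $(o,\sigma)$ with
\[
o\in\mathbb Z,\quad|o|\le2BH,\quad\dec(o)=0,\qquad
\sigma\in[r/2,2r]\cap D^{-1}\mathbb Z .
\]
There are $O^*(2^{\varepsilon m})$ triples $(c,o,\sigma)$ in total. Each defines a
quadratic program in the $n=qr$ variables $x=(x_1,\dots,x_r)$, where
$x_g\in\mathbb R^q$. Put $K=kr$, $\mu=r^{-4}H^{-2}$ and $u_g=\ell^Tx_g$. The
objective is
\begin{equation}\label{eq:F}
F(x)=\sum_{g=1}^r\psi\bigl(x_g,\tau_g(u)\bigr)
+\mu\bigl(\Omega(u)-o\bigr)^2
+\mu\sum_{R\in\mathcal R}\Bigl(\sum_{g\in R}u_g-c_R\Bigr)^2,
\end{equation}
and the feasible set is
\[
X=\{x\in\mathbb R^n_+:\ e^Tx=\sigma,\ |\supp(x)|\le K\}.
\]

\begin{proposition}[Correctness and size of the coupling]\label{prop:coupling}
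The programs $\min_XF$ have the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\varphi$ is satisfiable, then one of them has value at most $\mu/16$.
\item If $\varphi$ is unsatisfiable, then all have value at least $\mu/4$.
\item Every coefficient of the polynomial $F(x)-\sum_g\psi(x_g,1)$ is
$O(r^{-4})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $c$ and $w$ satisfy \eqref{eq:system}. Put $t=t(w)$,
$o=\Omega(t\circ w)$ and $\sigma=\sum_gt_g$. By
Proposition~\ref{prop:recursion}, $(c,o,\sigma)$ is one of our triples. Let
$z_g\in Z$ have label $w_g$, and set $x_g=t_gz_g$. Then $x\in X$, $u=t\circ w$
and $\tau_g(u)=t_g$. The first sum in \eqref{eq:F} vanishes by (B1), and the
second term vanishes by the choice of $o$. Each of the $O(r)$ remaining residuals
equals $\sum_{g\in R}(t_g-1)w_g=O(r^{-4})$. Hence $F(x)\le\mu/16$ for large $r$.

(b) Suppose that $F(x)<\mu/4$ for some triple and some $x\in X$. We round $x$ to
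a solution of \eqref{eq:system}.

\emph{Rounding.} Since $\|u\|_1\le B\sigma\le2Br$, \eqref{eq:near1} gives
$|\tau_g(u)-1|\le\eta_0$ for large $r$. Sum (B2) over the blocks and use
$\sum_g(|\supp(x_g)|-k)\le0$. This yields
\[
\sum_g\psi\bigl(x_g,\tau_g(u)\bigr)\ \ge\
c_0\sum_g\min\Bigl\{1,\ \min_{z\in Z}\|x_g-\tau_g(u)z\|^2\Bigr\}\ \ge\ 0 .
\]
Thus each of the three parts of \eqref{eq:F} lies in $[0,\mu/4)$. It follows that
\begin{equation}\label{eq:residuals}
|\Omega(u)-o|<\tfrac12,\qquad
\Bigl|\sum_{g\in R}u_g-c_R\Bigr|<\tfrac12\quad(R\in\mathcal R).
\end{equation}
As $\mu<c_0$ for large $r$, there are also states $z_g\in Z$ with
$\|x_g-\tau_g(u)z_g\|\le\delta$, where $\delta=\sqrt{\mu/c_0}$. Put
$w_g=\ell^Tz_g$. Then $|u_g-\tau_g(u)w_g|\le B\delta$.

\emph{Error propagation.} Let $u^*=t(w)\circ w$, so that
$u^*_g=\tau_g(u^*)w_g$. By Proposition~\ref{prop:recursion}(a),
\[
\|u-u^*\|_\infty\le B\delta+Br^{-5}\|u-u^*\|_\infty ,
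\]
and hence $\|u-u^*\|_\infty\le2B\delta$. Since $\delta=O(r^{-2}/H)$, we obtain
\[
|\Omega(u)-\Omega(u^*)|\le2BH\delta=O(r^{-2}),\qquad
|u_g-w_g|\le2B\delta+Br^{-4}=O(r^{-2}).
\]
Together with \eqref{eq:residuals}, this shows that the integers
$\Omega(u^*)-o$ and $\sum_{g\in R}w_g-c_R$ have absolute value less than $1$.
They are therefore zero. By Proposition~\ref{prop:recursion}(c),
$P_c(w)=\dec(o)=0$. So \eqref{eq:system} holds and $\varphi$ is satisfiable.

(c) The difference $\psi(x_g,\tau_g)-\psi(x_g,1)$ is the sum of a fixed multiple
of $(\tau_g-1)^2$ and the product of $\tau_g-1$ with a fixed affine function of
$x_g$. Its coefficients are $O(r^{-6})$, and there are $r$ such differences. The
last two parts of \eqref{eq:F} have coefficients $O(\mu(H^2+r))=O(r^{-4})$.
\end{proof}

\subsection{The transfer theorem}

Each program above is an instance of $\mathrm{StQP}_K$. Indeed, substituting
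$x=\sigma y$ and using $e^Ty=1$ to absorb linear terms gives
\begin{equation}\label{eq:matrix}
F(\sigma y)=\sigma^2y^TQy+b_0\qquad(y\in\Delta^n)
\end{equation}
for a symmetric matrix $Q$ and a known constant $b_0$. Adding a multiple of
$ee^T$ to $Q$ only changes $b_0$. All data have polynomially bounded numerators
and a polynomially bounded common denominator. We may therefore multiply
\eqref{eq:matrix} by a polynomially bounded integer $S\ge16/\mu$ such that
$S\sigma^2Q$ is an integer matrix. We call the results the instances
\emph{generated} by the block.

\begin{theorem}[Transfer from states to running time]\label{thm:transfer}
The instances generated by a block of order $q$ with $N$ states form an
$N^{n/q}$-hard class.
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1)$. By SETH, choose $\nu$ such that $\nu$-SAT has no
classical $O(2^{(1-\varepsilon/3)m})$ algorithm. Given a $\nu$-CNF formula, apply
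Lemma~\ref{lem:sparse} and then the construction above, both with parameter
$\varepsilon'=\varepsilon/10$. This produces $O^*(2^{2\varepsilon'm})$ instances,
in time of the same order. They satisfy $N^{n/q}=O(2^{(1+\varepsilon')m})$, and
their entries are at most $n^C$ in absolute value for a constant $C$.

After scaling by $S$, the two thresholds in Proposition~\ref{prop:coupling}
differ by at least $3$. Their optimal values, computed within additive error $1$,
therefore decide satisfiability. Suppose that each could be computed in time
$O^*(N^{(1-\varepsilon)n/q})$. With $O(m)$ repetitions per instance to control
the error probability, the total time would be $O^*(2^{am})$, where
\[
a=2\varepsilon'+(1-\varepsilon)(1+\varepsilon')\le1-\varepsilon/2 .
\]
This contradicts the choice of $\nu$. In the quantum case, choose $\nu$ by QSETH.
The exponent becomes
$2\varepsilon'+\frac12(1-\varepsilon)(1+\varepsilon')\le\frac12(1-\varepsilon/2)$,
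which is again a contradiction.
\end{proof}

\section{Lower bounds and matching algorithms}
\label{sec:bounds}

\subsection{Unrestricted StQP}
\label{subsec:unrestricted}

Let
\[
\gamma=\sup\bigl\{N^{1/q}:\ \text{some rational StQP of order $q$ has exactly
$N<\infty$ global minimizers}\bigr\}.
\]
Two global minimizers with the same support are joined by a segment of global
minimizers, so $\gamma\le2$. We use the following standard quadratic growth
property, proved for completeness in Appendix~\ref{app:growth}.

\begin{lemma}[Quadratic growth]\label{lem:growth}
Let $A$ be a rational copositive matrix of order $q$, and suppose that
$Z=\{z\in\Delta^q:z^TAz=0\}$ is finite and nonempty. Then the points of $Z$ are
rational, and there is a $c_1>0$ such that
$y^TAy\ge c_1\min_{z\in Z}\|y-z\|^2$ for all $y\in\Delta^q$.
\end{lemma}

\begin{theorem}[Coexisting optima bound the running time]\label{thm:main}
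Unrestricted StQP is $\gamma^n$-hard. Under the same hypotheses, the same
classical and quantum lower bounds hold for testing copositivity of integer
matrices with polynomially bounded entries.
\end{theorem}

\begin{proof}
Let $Q_0$ be a rational instance of order $q$ with optimal value $v_0$ and a
finite set $Z$ of $N\ge2$ global minimizers. The value $v_0$ is rational by
Section~\ref{subsec:supports}, so Lemma~\ref{lem:growth} applies to
$A=Q_0-v_0ee^T$. Take $k=q$, $\lambda=0$ and
\begin{equation}\label{eq:psiA}
\psi(x,\tau)=x^TAx+(e^Tx-\tau)^2 .
\end{equation}
Condition (B1) is clear. For (B2), write $x=ty$ with $t=e^Tx$ and
$y\in\Delta^q$, and let $z\in Z$ be nearest to $y$. Since $\|z\|\le1$,
\[
\|x-\tau z\|^2\le2t^2\|y-z\|^2+2(t-\tau)^2\le\frac2{c_1}x^TAx+2(t-\tau)^2 .
\]
Thus we have a block. Here $K=n$, so the cardinality constraint is void, and
Theorem~\ref{thm:transfer} shows that StQP is $N^{n/q}$-hard. Taking $N^{1/q}$
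sufficiently close to $\gamma$ proves the first statement.

For the second, write $F(\sigma y)-\mu/8$ as a quadratic form on $\Delta^n$ and
clear denominators. By Proposition~\ref{prop:coupling}, the formula is
unsatisfiable if and only if all the resulting matrices are copositive. The proof
of Theorem~\ref{thm:transfer} then applies unchanged.
\end{proof}

The count in the next proposition is the one reached by \citet{Bomze2018} for
strict local solutions. We need global solutions and rational data, so we verify
an instance directly in Appendix~\ref{app:example}.

\begin{proposition}[An instance of order $24$]\label{prop:example}
Some rational StQP of order $24$ has exactly $15120$ global minimizers. Hence
$\gamma\ge15120^{1/24}>1.4933$.
\end{proposition}

\begin{corollary}[Explicit bases]\label{cor:explicit}
Under SETH, neither StQP nor copositivity testing has a classical
$O^*(1.4933^n)$ algorithm. Under QSETH, neither has a quantum $O^*(1.222^n)$
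algorithm.
\end{corollary}

Any rational instance with a larger value of $N^{1/q}$ improves these bases
automatically. In the other direction, a classical algorithm for StQP with a base
below $2$ would imply, under SETH, that $\gamma<2$.

\subsection{Cardinality-constrained portfolio selection}
\label{subsec:portfolio}

With a cardinality constraint, every $k$-subset of a block can be made a state,
and the objective can be kept strictly convex.

\begin{theorem}[Optimality of support search]\label{thm:portfolio}
Fix rationals $\theta\in(0,1/2]$ and $\kappa>1$. The instances of
$\mathrm{StQP}_K$ with $K=\theta n$ and with $Q$ positive definite of condition
number at most $\kappa$ form a $\binom nK$-hard class.
\end{theorem}

\begin{proof}
Choose $q$ such that $k=\theta q$ is a positive integer. Let $\mathbf 1_I$ denote
the incidence vector of $I\subseteq[q]$. Put $\zeta=(\kappa-1)/(2q)$,
$\lambda=1/k^2$, $Z=\{\mathbf 1_I/k:|I|=k\}$, and
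\[
\psi(x,\tau)=\|x\|^2-\frac{2\tau}{k}e^Tx+\frac{\tau^2}{k}+\zeta(e^Tx-\tau)^2 .
\]

\emph{Block conditions.} Substitution gives (B1). For (B2), let $I=\supp(x)$ and
$v=x-\tau\mathbf 1_I/k$. Expanding $\|v\|^2$ gives
\begin{equation}\label{eq:identity}
\psi(x,\tau)+\lambda(|I|-k)
=\|v\|^2+\zeta(e^Tx-\tau)^2+\frac{1-\tau^2}{k^2}(|I|-k).
\end{equation}
If $|I|=k$, the right-hand side is at least $\|v\|^2$, as required. If
$|I|\ne k$ and $\tau\ge1/2$, then
\[
\frac1{2k}\le\frac{\tau}{k}\bigl||I|-k\bigr|=\bigl|(e^Tx-\tau)-e^Tv\bigr|
\le|e^Tx-\tau|+\sqrt q\,\|v\| .
\]
By the Cauchy--Schwarz inequality, the first two terms on the right of
\eqref{eq:identity} then sum to at least $c_2=\bigl(4k^2(q+1/\zeta)\bigr)^{-1}$.
The third has absolute value at most $c_2/2$ when $|\tau-1|$ is small enough.
This proves (B2).

\emph{Condition number.} We have
\[
\sum_g\psi(x_g,1)=\|x\|^2+\zeta\sum_g(e^Tx_g)^2
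-2\Bigl(\frac1k+\zeta\Bigr)e^Tx+r\Bigl(\frac1k+\zeta\Bigr).
\]
The last two terms are constant on $X$. By Proposition~\ref{prop:coupling}(c), we
may therefore take $Q=\mathrm{Id}+\zeta J+E$ in \eqref{eq:matrix}. Here $J$ is
block diagonal with all-ones blocks of order $q$, and the entries of $E$ are
$O(r^{-4})$. The spectral norm of $E$ is $O(r^{-3})$, so the eigenvalues of $Q$
lie in $[1-o(1),(1+\kappa)/2+o(1)]$. For large $r$, $Q$ is positive definite with
condition number at most $\kappa$.

\emph{Exponent.} By Theorem~\ref{thm:transfer}, the class is
$\binom qk^{n/q}$-hard. Let $h_2$ be the binary entropy function. Then
$\binom qk\ge2^{h_2(\theta)q}/(q+1)$ and $\binom nK\le2^{h_2(\theta)n}$. Taking
$q$ large in terms of $\varepsilon$ completes the proof.
\end{proof}

Enumeration takes time $O^*\bigl(\binom nK\bigr)$, and Corollary~1 of
\citet{Cesarone2026} gives quantum time $O^*\bigl(\binom nK^{1/2}\bigr)$. Under
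the respective hypotheses, both exponents are optimal. For $K=n/2$ the optimal
bases are $2$ and $\sqrt2$. If all $K$ weights were required to be equal, the
same instances could be solved classically in time $O(1.74^n)$
\citep{Williams2005}. Under SETH, continuous allocations thus make the problem
exponentially harder.

\subsection{Search restricted by the convexity graph}
\label{subsec:graph}

Call an instance \emph{clique-convex} if its objective is convex on the face of
$\Delta^n$ indexed by each clique of its convexity graph. The upper bounds in the
next theorem are direct applications of known algorithms. The lower bounds show
that their exponents cannot be improved.

\begin{theorem}[Optimality of clique search]\label{thm:graph}
Let $G$ denote the convexity graph of the instance.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item StQP is solvable in classical time $O^*(\cl(G))$ and in quantum time
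$O^*(\cl(G)^{1/2})$. It is $\cl(G)$-hard, even on clique-convex instances.
\item Clique-convex instances are solvable in classical time $O^*(3^{n/3})$, and
they form a $3^{n/3}$-hard class.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Consider the binary tree that decides the indices
$1,\dots,n$ in order and abandons a branch as soon as the chosen set is not a
clique. It has $O(n\cl(G))$ nodes, and traversing it finds the best admissible
support. Given a threshold, mark the leaves that are admissible and have value at
most the threshold. For a tree with $T$ nodes and depth $n$, whose branching and
marking take polynomial time, quantum backtracking finds a marked node or reports
that none exists in time $O^*(\sqrt T)$, without knowledge of $T$
\citep{Montanaro2018}. The values of admissible supports have polynomial bit
length, so bisection with polynomially many amplified calls finds an optimal
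support. This proves the upper bounds in (a).

For (b), there are at most $3^{n/3}$ maximal cliques \citep{MoonMoser1965}, and
they can be listed in time $O^*(3^{n/3})$ \citep{Tomita2006}. The convex problem
on each corresponding face is solvable exactly in polynomial time
\citep{Kozlov1980}. One of these faces contains a global minimizer.

\emph{Lower bounds.} Use the block \eqref{eq:psiA} with $A=ee^T-\mathrm{Id}$ of
order $q\ge2$. Its states are the $q$ vertices of $\Delta^q$, so the generated
instances are $q^{n/q}$-hard.

Let $i\ne j$ belong to the same block. The quadratic part of
$\sum_g\psi(x_g,1)$ takes the value $-2$ at $e_i-e_j$. By
Proposition~\ref{prop:coupling}(c), the quadratic part of $F$ is negative there
too, so $i$ and $j$ are not adjacent in $G$. A clique therefore contains at most
one index of each block, and $\cl(G)\le(q+1)^{n/q}$. On the face of a clique,
every term $x_g^TAx_g$ vanishes. There $F$ is a nonnegative combination of
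squares of affine functions, so the instance is clique-convex.

Taking $q=3$ proves (b). For (a), given $\varepsilon$, choose $q$ with
$(q+1)^{1-\varepsilon}\le q^{1-\varepsilon/2}$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

A quadratic program with finitely many rational optima can serve as a digit in a
reduction from satisfiability, with almost no loss of information. Under SETH and
QSETH, the growth rate $\gamma$ of the number of global minimizers therefore
bounds the running time of every exact algorithm for StQP. Under the same
hypotheses, the quadratic quantum speedup is both real and best possible for
portfolio selection with linearly many assets and for search over the cliques of
the convexity graph.

The main remaining question is the optimal base for unrestricted StQP. If
$\gamma=2$, then Theorem~\ref{thm:main} shows that search over all supports is
conditionally optimal. If $\gamma<2$, it is natural to ask whether StQP can be
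solved in time $\gamma^{n+o(n)}$, up to factors polynomial in the input length.

\appendix

\section{Proof of Lemma~\ref{lem:growth}}
\label{app:growth}

Let $z\in Z$ and $I=\supp(z)$. Since $z$ minimizes the form over
$\mathbb R^q_+$, we have $Az\ge0$ and $(Az)_I=0$. So $z_I$ solves the rational
system $A_Iv=0$, $e^Tv=1$, where $A_I$ is the principal submatrix on $I$. A
second solution would give a segment of zeros through $z$. Hence the solution is
unique, and $z$ is rational.

Let $J=\{j:(Az)_j>0\}$, which is disjoint from $I$. For $y\in\Delta^q$ write
$y-z=d_0+d_1$, where
\[
d_0=\sum_{j\notin J}y_j(e_j-z),\qquad d_1=\sum_{j\in J}y_j(e_j-z),\qquad
s=\sum_{j\in J}y_j .
\]
Then $\|d_1\|\le2s$ and $s\le\|y-z\|_1$, so $d_0$ and $d_1$ tend to zero as
$y\to z$. Also $2y^TAz\ge a_1s$ for a constant $a_1>0$.

The vector $d_0$ lies in the closed cone generated by the vectors $e_j-z$,
$j\notin J$. For a nonzero $d$ in this cone and small $t>0$, the point $z+td$
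lies in $\Delta^q$ and has value $t^2d^TAd$. Since $Z$ is finite, $d^TAd>0$. By
compactness, $d^TAd\ge a_2\|d\|^2$ on the cone for some $a_2>0$. Consequently,
\begin{align*}
y^TAy&=2y^TAz+(d_0+d_1)^TA(d_0+d_1)\\
&\ge a_1s+a_2\|d_0\|^2-2s\|A\|\bigl(2\|d_0\|+\|d_1\|\bigr).
\end{align*}
For $y$ near $z$, this is at least $a_1s/2+a_2\|d_0\|^2$. Since
$\|y-z\|^2\le2\|d_0\|^2+8s$, the claimed bound holds in a neighborhood of each
zero. Outside these neighborhoods the form has a positive minimum on $\Delta^q$,
so the bound holds everywhere after decreasing the constant.
\hfill$\square$

\section{Proof of Proposition~\ref{prop:example}}
\label{app:example}

Identify $\mathbb R^{24}$ with the $8\times3$ matrices. Let
$\mathcal P\subset\Delta^{24}$ consist of the nonnegative matrices with all row
sums $1/8$ and all column sums $1/3$. This is a central transportation polytope,
of the kind whose vertices were counted by \citet{KleeWitzgall1968}.

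\paragraph{Vertices.}
Multiply by $24$, so that rows sum to $3$ and columns to $8$. A vertex is then an
integer matrix whose support is a forest in the bipartite graph of rows and
columns. A component with $a$ rows and $b$ columns satisfies $3a=8b$, so the
forest is a spanning tree and has ten edges.

Thus either one row has three positive entries, or two rows have two each. Every
other row has a single entry equal to $3$. The first case is impossible, since
the row $(1,1,1)$ would make the column sums congruent to $1$ modulo $3$. In the
second case, the two split rows contribute a total of $6$, and a number congruent
to $2$ modulo $3$ to each column. They therefore contribute exactly $2$ to each
column. Up to permutations they are $(2,1,0)$ and $(0,1,2)$, and each column
contains two entries equal to $3$.

Conversely, each such matrix is supported on a spanning tree and is a vertex. The
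vertices form one orbit under row and column permutations, and their number is
\[
3\cdot8\cdot7\cdot\frac{6!}{2!\,2!\,2!}=15120 .
\]
In particular, they all have the same norm.

\paragraph{The instance.}
Let $\Phi(x)$ be the sum of the squared deviations of the eleven row and column
sums of $x$ from their prescribed values. For a positive integer $M$, put
\[
f_M(x)=M\Phi(x)-\|x\|^2 .
\]
On $\Delta^{24}$ this agrees with a rational quadratic form. The minimizers of
$-\|x\|^2$ on $\mathcal P$ are exactly the vertices. Fix a small radius. By
compactness, for large $M$ every global minimizer of $f_M$ on $\Delta^{24}$ lies
within that radius of a vertex. By symmetry, each of these disjoint neighborhoods
contains a global minimizer. It remains to show that each contains only one.

\paragraph{Uniqueness near a vertex.}
Let $v$ be a vertex with support $I$, and let $x\in\Delta^{24}$ be close to $v$.
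Since $I$ is a spanning tree, there is a unique matrix $a$ supported on $I$ with
the same row and column sums as $x-v$. Put $b=x-v-a$. Both $a$ and $b$ depend
linearly on $x-v$.

The matrix $b$ has zero row and column sums and is nonnegative outside $I$, so it
is a feasible direction of $\mathcal P$ at $v$. It is therefore a nonnegative
combination of the vectors $v'-v$, where $v'$ ranges over the other vertices.
Equality of norms gives $v^T(v'-v)=-\|v'-v\|^2/2$. Hence $v^Tb\le-c_3\|b\|$ for
a constant $c_3>0$.

If the radius is small, then $v+a\in\Delta^{24}$. Moreover
$\Phi(v+a)=\Phi(x)$, so
\[
f_M(x)-f_M(v+a)=-2(v+a)^Tb-\|b\|^2\ge\bigl(2c_3-2\|a\|-\|b\|\bigr)\|b\| .
\]
For a sufficiently small radius, independent of $M$, the right-hand side is
positive unless $b=0$. Every global minimizer near $v$ is thus supported on $I$.
A matrix supported on $I$ is determined by its row and column sums, so $f_M$ is
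strictly convex on this face for large $M$. The minimizer near $v$ is therefore
unique.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Aaronson et~al.(2020)]{Aaronson2020}
Aaronson S, Chia N-H, Lin H-H, Wang C, Zhang R (2020) On the quantum complexity
of closest pair and related problems. \emph{Proc.\ 35th Computational Complexity
Conference}.

\bibitem[Bomze et~al.(2018)]{Bomze2018}
Bomze IM, Schachinger W, Ullrich R (2018) The complexity of simple models: a
study of worst and typical hard cases for the standard quadratic optimization
problem. \emph{Math.\ Oper.\ Res.} 43:651--674.

\bibitem[Broom et~al.(1993)]{Broom1993}
Broom M, Cannings C, Vickers GT (1993) On the number of local maxima of a
constrained quadratic form. \emph{Proc.\ R.\ Soc.\ Lond.\ A} 443:573--584.

\bibitem[Calabro et~al.(2006)]{Calabro2006}
Calabro C, Impagliazzo R, Paturi R (2006) A duality between clause width and
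clause density for SAT. \emph{Proc.\ 21st IEEE Conference on Computational
Complexity}.

\bibitem[Cesarone et~al.(2026)]{Cesarone2026}
Cesarone F, Corradini M, Scozzari A (2026) Exact quantum search for standard
quadratic programming: explicit reversible oracles and resource counts.
arXiv:2611.37725.

\bibitem[Cesarone et~al.(2013)]{Cesarone2013}
Cesarone F, Scozzari A, Tardella F (2013) A new method for mean-variance
portfolio optimization with cardinality constraints. \emph{Ann.\ Oper.\ Res.}
205:213--234.

\bibitem[Chen(2020)]{Chen2020}
Chen L (2020) On the hardness of approximate and exact (bichromatic) maximum
inner product. \emph{Theory Comput.} 16(4):1--50.

\bibitem[Elias(1954)]{Elias1954}
Elias P (1954) Error-free coding. \emph{Trans.\ IRE Prof.\ Group Inform.\ Theory}
4:29--37.

\bibitem[Gupte and Vaikuntanathan(2021)]{Gupte2021}
Gupte A, Vaikuntanathan V (2021) The fine-grained hardness of sparse linear
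regression. arXiv:2106.03131.

\bibitem[Impagliazzo and Paturi(2001)]{ImpagliazzoPaturi2001}
Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT.
\emph{J.\ Comput.\ Syst.\ Sci.} 62:367--375.

\bibitem[Impagliazzo et~al.(2001)]{IPZ2001}
Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential
complexity? \emph{J.\ Comput.\ Syst.\ Sci.} 63:512--530.

\bibitem[Klee and Witzgall(1968)]{KleeWitzgall1968}
Klee V, Witzgall C (1968) Facets and vertices of transportation polytopes. In
\emph{Mathematics of the Decision Sciences, Part 1}, AMS, 257--282.

\bibitem[Kozlov et~al.(1980)]{Kozlov1980}
Kozlov MK, Tarasov SP, Khachiyan LG (1980) The polynomial solvability of convex
quadratic programming. \emph{USSR Comput.\ Math.\ Math.\ Phys.} 20(5):223--228.

\bibitem[Montanaro(2018)]{Montanaro2018}
Montanaro A (2018) Quantum-walk speedup of backtracking algorithms.
\emph{Theory Comput.} 14(15):1--24.

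\bibitem[Moon and Moser(1965)]{MoonMoser1965}
Moon JW, Moser L (1965) On cliques in graphs. \emph{Israel J.\ Math.} 3:23--28.

\bibitem[Motzkin and Straus(1965)]{MotzkinStraus1965}
Motzkin TS, Straus EG (1965) Maxima for graphs and a new proof of a theorem of
Tur\'an. \emph{Canad.\ J.\ Math.} 17:533--540.

\bibitem[Murty and Kabadi(1987)]{MurtyKabadi1987}
Murty KG, Kabadi SN (1987) Some NP-complete problems in quadratic and nonlinear
programming. \emph{Math.\ Program.} 39:117--129.

\bibitem[Saha et~al.(2026)]{Saha2026}
Saha B, Xu Y, Ye C (2026) Furthest pair requires quadratic time in superconstant
dimension under SETH. arXiv:2606.25887.

\bibitem[Scozzari and Tardella(2008)]{ScozzariTardella2008}
Scozzari A, Tardella F (2008) A clique algorithm for standard quadratic
programming. \emph{Discrete Appl.\ Math.} 156:2439--2448.

\bibitem[Tomita et~al.(2006)]{Tomita2006}
Tomita E, Tanaka A, Takahashi H (2006) The worst-case time complexity for
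generating all maximal cliques and computational experiments.
\emph{Theoret.\ Comput.\ Sci.} 363:28--42.

\bibitem[Williams(2005)]{Williams2005}
Williams R (2005) A new algorithm for optimal 2-constraint satisfaction and its
implications. \emph{Theoret.\ Comput.\ Sci.} 348:357--365.

\bibitem[Williams(2018)]{Williams2018}
Williams R (2018) On the difference between closest, furthest, and orthogonal
pairs: nearly-linear vs barely-subquadratic complexity. \emph{Proc.\ 29th
ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Xiao and Nagamochi(2017)]{XiaoNagamochi2017}
Xiao M, Nagamochi H (2017) Exact algorithms for maximum independent set.
\emph{Inform.\ Comput.} 255:126--146.

\end{thebibliography}

\end{document}
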